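# A Short Proof of the Convergence Theorem for Combine-Project-Adapt Diffusion, With Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convergence theorem of Chouvardas, Slavakis and Theodoridis for combine-project-adapt learning in diffusion networks is derived here from a single inequality. Suppose that all but finitely many hyperslabs share a point and that the step-sizes are admissible. The inequality then gives monotonicity. It gives consensus if the combination matrices have a uniform spectral gap, which is automatic when finitely many matrices occur. It gives convergence if the common intersection has an interior point and the gaps are not summable. With a uniform gap, and with step-sizes and weights bounded away from degenerate values, every estimate approaches each current hyperslab and, given an interior point, their intersection. The published statement has no condition on the sequence of gaps, and it claims the last property without an interior point. Counterexamples show that it is false in both respects. The proof uses no subgradients, no matrix products and no auxiliary convergence theorem.**

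***Index Terms*—Adaptive filtering, consensus, diffusion networks, Fejér monotonicity, projections onto convex sets.**

## I. Introduction

In a diffusion network, nodes estimate a common parameter from streaming data by exchanging estimates with their neighbors. Under the combine-project-adapt protocol of Chouvardas, Slavakis and Theodoridis [1], each node repeats three operations:

- it averages the estimates in its neighborhood;
- it projects the average onto a wide hyperslab built from its latest measurement;
- it takes an extrapolated step towards several narrower hyperslabs.

Theorem 1 of [1] asserts monotone approximation, asymptotic minimization, asymptotic consensus and strong convergence. Its proof first recasts the recursion as an adaptive projected subgradient method for an auxiliary loss, with the help of [2]. It then shows that the extra projection is eventually inactive, unrolls the recursion into products of consensus matrices as in [3], and applies a convergence lemma from [4]. A related theorem for a sparsity-aware scheme appears in [5]. Adapt-combine schemes with random or noisy links are analyzed through Fejér-type properties in [6]–[8].

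The present paper contributes the following:

- A one-page, self-contained proof. The proof in [1] treats the first two operations only as nonexpansive maps. We keep the amount by which each operation lowers the squared distance from a solution, and all four conclusions come from the resulting inequality.
- Weaker requirements. Consensus and convergence need neither a strictly wider extra hyperslab nor step-sizes bounded away from the ends of their range. No bound on regressors or subgradients is used.
- Two corrections, because **the theorem is false exactly as printed in [1]**. Its second part fails without the interior-point assumption, which [1] imposes only in the fourth part. Its last three parts can fail if the spectral gaps of time-varying combination matrices shrink too fast. We prove each published conclusion with these defects repaired. We also make explicit a lower bound on the projection weights, which the second part needs.

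The ingredients are not new. Nedić, Ozdaglar and Parrilo [9, Lemma 3] use the same squared distance and keep the projection error, but they obtain consensus from matrix products. The closest earlier argument is that of Nedić and Liu [10], who build on work of Touri and keep the decrement due to averaging, in a setting with one fixed set per node. The estimate for extrapolated parallel projections goes back to Pierra [11] and Combettes [12]. The cluster-point argument is classical for Fejér monotone sequences [13], [14]. The interior-ball construction is due to Gubin, Polyak and Raik [15]; see also [9, Lemma 2]. What we add is their assembly into a direct proof for the algorithm of [1], together with the sharpened statement and the counterexamples.

Section II fixes the model, and Section III states the algorithm and the theorem. Section IV covers the Huber variant, and Section V contains the counterexamples. Appendix A proves two elementary inequalities, from which Appendix B derives the theorem.

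Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. For a nonempty closed convex set $K$, $P_K$ is the projection onto $K$ and $d(\cdot,K)$ is the distance from $K$. Stacking of vectors is written $\mathrm{col}\{\ldots\}$, and $\underline{\mathbf p}:=\mathrm{col}\{\mathbf p,\ldots,\mathbf p\}\in\mathbb R^{Nm}$ for $\mathbf p\in\mathbb R^m$.

## II. Problem Formulation and the Consensus Matrix

At time $n$, node $k\in\mathcal N:=\{1,\ldots,N\}$ observes $d_k(n)\in\mathbb R$ and a nonzero $\mathbf u_{k,n}\in\mathbb R^m$. Given $\epsilon'_k\ge\epsilon_k\ge0$, it forms the hyperslabs

$$
\begin{aligned}
S_{k,n}&:=\{\mathbf w:|d_k(n)-\mathbf w^T\mathbf u_{k,n}|\le\epsilon_k\},\\
S'_{k,n}&:=\{\mathbf w:|d_k(n)-\mathbf w^T\mathbf u_{k,n}|\le\epsilon'_k\}\supseteq S_{k,n}.
\end{aligned}\tag{1}
$$

Its estimate is $\mathbf w_k(n)$, and $\mathbf w(n):=\mathrm{col}\{\mathbf w_1(n),\ldots,\mathbf w_N(n)\}$. Other node variables are stacked in the same way.

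The combination matrix $\mathbf C(n)=[c_{k,l}(n)]$ is nonnegative with unit row sums, and the consensus matrix is $\mathbf G(n):=\mathbf C(n)\otimes\mathbf I_m$. Let $\mathcal O:=\{\underline{\mathbf p}:\mathbf p\in\mathbb R^m\}$ be the consensus subspace. The orthogonal projector onto it is denoted by $\boldsymbol\Pi$ (it is $\mathbf B\mathbf B^T$ in [1]). As in [1, Section III], every consensus matrix is taken to satisfy:

1) $\|\mathbf G(n)\|=1$;
2) $\beta_n:=\|\mathbf G(n)-\boldsymbol\Pi\|<1$;
3) $\mathbf G(n)\mathbf x=\mathbf x$ for $\mathbf x\in\mathcal O$.

We call $1-\beta_n$ the spectral gap at time $n$.

## III. The Diffusion Algorithm and Its Convergence

Let $\mathcal J_{n+1}:=\{\max(0,n-q+2),\ldots,n+1\}$ index the $q$ latest hyperslabs. The weights $\omega_{k,j}\ge0$ sum to one over $j\in\mathcal J_{n+1}$, and they may also depend on $n$.

*Algorithm 1 ([1]):*

$$\boldsymbol\phi_k(n)=\sum_{l\in\mathcal N}c_{k,l}(n+1)\,\mathbf w_l(n),\tag{2}$$

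$$\mathbf z_k(n)=P_{S'_{k,n+1}}(\boldsymbol\phi_k(n)),\tag{3}$$

$$\mathbf w_k(n+1)=\mathbf z_k(n)+\mu_k(n+1)\,\mathbf g_k(n),\tag{4}$$

where

$$
\begin{aligned}
\mathbf g_k(n)&:=\sum_{j\in\mathcal J_{n+1}}\omega_{k,j}\big(P_{S_{k,j}}(\mathbf z_k(n))-\mathbf z_k(n)\big),\\
\rho_k(n)&:=\sum_{j\in\mathcal J_{n+1}}\omega_{k,j}\,d^2(\mathbf z_k(n),S_{k,j}).
\end{aligned}\tag{5}
$$

The extrapolation bound is $\mathcal M_k(n+1):=\rho_k(n)/\|\mathbf g_k(n)\|^2$ if $\mathbf g_k(n)\ne\mathbf 0$, and it is $1$ otherwise. Finally, $\Omega(n):=\bigcap_{k\in\mathcal N}\bigcap_{j\in\mathcal J_{n+1}}S_{k,j}$.

*Assumptions:* Items a)–e) are those of [1].

a) For some $n_0$, $\Omega:=\bigcap_{n\ge n_0}\Omega(n)\ne\emptyset$.

b) $\mu_k(n)/\mathcal M_k(n)\in(0,2)$ for all $k,n$.

c) For some $\varepsilon_1>0$, $\mu_k(n)/\mathcal M_k(n)\in[\varepsilon_1,2-\varepsilon_1]$ for all $k,n$. This implies b).

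d) $\epsilon'_k>\epsilon_k$. We never use this; the inclusion in (1) suffices.

e) $\Omega$ has an interior point. In [1] this is phrased, equivalently, as $\{\underline{\mathbf p}:\mathbf p\in\Omega\}$ having nonempty interior relative to $\mathcal O$.

f) $\beta:=\sup_n\beta_n<1$. By property 2), this holds whenever finitely many matrices occur. It therefore holds for a fixed matrix, and for any rule, such as the Metropolis rule, that computes $\mathbf C(n)$ from the current graph alone.

g) All weights satisfy $\omega_{k,j}\ge\omega_0$ for some $\omega_0>0$. In [1] the weights carry no index $n$. Such weights are $q$-periodic in $j$ once the window is full, so g) then only asks that they be positive. The bound is explicit in [5].

***Theorem 1:*** The estimates generated by (2)–(4) have the following properties.

1) **Monotone Approximation.** Under a) and b), for every $\mathbf p\in\Omega$ and $n\ge n_0$,
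$$\|\mathbf w(n+1)-\underline{\mathbf p}\|\le\|\mathbf w(n)-\underline{\mathbf p}\|.\tag{6}$$

2) **Asymptotic Minimization.** Under a), c) and g), for every $k\in\mathcal N$,
$$\max_{j\in\mathcal J_{n+1}}d(\mathbf w_k(n+1),S_{k,j})\to0.\tag{7}$$
If f) also holds, then
$$\max_{l\in\mathcal N,\ j\in\mathcal J_{n+1}}d(\mathbf w_k(n),S_{l,j})\to0.\tag{8}$$
If both e) and f) also hold, then
$$d(\mathbf w_k(n),\Omega(n))\to0.\tag{9}$$
In (8) and (9), $\mathbf w_k(n)$ may be replaced by $\mathbf w_k(n+1)$.

3) **Asymptotic Consensus.** Under a), b) and f), for every $\mathbf p\in\Omega$,
$$\sum_{n\ge n_0}\|\mathbf w(n)-\boldsymbol\Pi\mathbf w(n)\|^2\le\frac{\|\mathbf w(n_0)-\underline{\mathbf p}\|^2}{1-\beta^2}.\tag{10}$$
In particular, $\|\mathbf w_k(n)-\mathbf w_l(n)\|\to0$ for all $k,l\in\mathcal N$.

4) **Strong Convergence.** Assume a), b), e) and $\sum_n(1-\beta_n)=\infty$; the last condition is weaker than f). Then $\mathbf w(n)$ converges to a point of $\mathcal O$.

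*Proof:* See Appendix B. ■

*Remark 1:* When finitely many combination matrices occur, parts 1, 3 and 4 contain the corresponding statements of [1] with no added hypothesis. Parts 3 and 4 also dispense with d) and weaken c) to b). The published part 2 is (9) under a) and c) alone, which Example 1 refutes. The limits (7) and (8) survive without e), and (7) is the form that asymptotic optimality takes in [5]. □

## IV. The Robust Variant

The proof uses only that the sets in (3) and (4) are closed and convex and contain $\Omega$ for $n\ge n_0$. The sets may depend on the iterates. Theorem 1 therefore applies, under the same assumptions, to the Huber scheme of [1, Section VI], in which subgradient halfspaces $H^-_{k,j}$ and $H'^-_{k,j}$ replace the hyperslabs.

We only need to check that $H^-_{k,n+1}\subseteq H'^-_{k,n+1}$. Let $\hat\gamma_k>\tilde\gamma_k$ be the thresholds of the two losses, and put $e(\mathbf w):=d_k(n+1)-\mathbf w^T\mathbf u_{k,n+1}$. If $|e(\boldsymbol\phi_k(n))|\le\hat\gamma_k$, the extra step is the identity, and we take $H'^-_{k,n+1}=\mathbb R^m$.

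Otherwise, by symmetry, let $e(\boldsymbol\phi_k(n))>\hat\gamma_k$. Then $H'^-_{k,n+1}=\{e\le e(\mathbf z_k(n))\}$. This halfspace contains the zero level set $\{|e|\le\hat\gamma_k\}$, so $e(\mathbf z_k(n))\ge\hat\gamma_k>\tilde\gamma_k$. The halfspace generated at $\mathbf z_k(n)$ is thus $H^-_{k,n+1}=\{e\le s\}$ with $s<e(\mathbf z_k(n))$, which gives the inclusion.

## V. Counterexamples

*Example 1 (the limit (9) fails without e)):* We use the familiar device of projecting onto lines that meet at small angles. Take any $N$ and a fixed consensus matrix. Give all nodes the same data and the same initial vector, so that (2) changes nothing and $k$ can be dropped.

Let $m=q=2$, $\omega_j=1/2$, $\epsilon=1$, $\epsilon'=2$ and $\mu(n)=\mathcal M(n)$. With $\theta_n:=2^{-n-1}$, define the orthonormal pairs

$$\mathbf t_n:=\begin{bmatrix}\cos\theta_n\\(-1)^n\sin\theta_n\end{bmatrix},\qquad\mathbf u_n:=\begin{bmatrix}-\sin\theta_n\\(-1)^n\cos\theta_n\end{bmatrix},$$

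and let $d(n)=1$. Then $S_n=\{0\le\mathbf u_n^T\mathbf w\le2\}$ and $S'_n=\{-1\le\mathbf u_n^T\mathbf w\le3\}$. Every $S_n$ contains $\mathbf 0$, so a)–d), f) and g) hold.

Put $\alpha_n:=\theta_n+\theta_{n+1}=3\cdot2^{-n-2}$, so that

$$\mathbf u_{n+1}^T\mathbf t_n=-\sin\alpha_n,\qquad\mathbf t_{n+1}^T\mathbf t_n=\cos\alpha_n.$$

Start at $\mathbf w(0)=\mathbf t_0$, and suppose that $\mathbf w(n)=r_n\mathbf t_n$ with $0<r_n\le1$. This point lies in $S_n$ and in $S'_{n+1}$, but not in $S_{n+1}$. Hence $\mathbf z(n)=\mathbf w(n)$, $\mathcal M(n+1)=2$, and

$$\mathbf w(n+1)=P_{S_{n+1}}(\mathbf w(n))=r_n\cos\alpha_n\,\mathbf t_{n+1}.$$

By induction, $r_n=\prod_{i<n}\cos\alpha_i\ge1-\frac12\sum_{i\ge0}\alpha_i^2=\frac58$. Since $\cos\theta_n\ge\frac78$, the first coordinate of every $\mathbf w(n)$ exceeds $\frac12$.

On the other hand, a point $[x,y]^T\in\Omega(n)=S_n\cap S_{n+1}$ satisfies

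$$(-1)^ny\ge x\tan\theta_n,\qquad(-1)^{n+1}y\ge x\tan\theta_{n+1}.$$

Adding the two inequalities gives $x\le0$. Therefore $d(\mathbf w(n),\Omega(n'))>\frac12$ for all $n,n'$.

The failure persists if $\Omega(n)$ is read as the intersection of a node's own hyperslabs, since the two readings coincide here. Multiplying each pair $(d(n),\mathbf u_n)$ by a uniformly random sign leaves the hyperslabs unchanged. The data then follow the linear model of [1], with true parameter $\mathbf 0$ and bounded zero-mean noise. The step of the original proof that breaks down is [1, eq. (35)].

*Example 2 (a condition on the gaps is needed):* Let $N=2$, $m=q=1$ and $\mu_k(n)=1$. Choose any $\beta_n\in(0,1)$ with $\sum_n(1-\beta_n)<\infty$, so that $\delta:=\prod_{n\ge1}\beta_n>0$. Take

$$\mathbf C(n)=\frac12\begin{bmatrix}1+\beta_n&1-\beta_n\\1-\beta_n&1+\beta_n\end{bmatrix},\qquad S_{1,j}=[-\tfrac\delta2,1],\qquad S_{2,j}=[-1,\tfrac\delta2],$$

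with any $\epsilon'_k>\epsilon_k$. Properties 1)–3) and assumptions a)–e) and g) hold.

Starting from $\mathbf w(0)=[1,-1]^T$, no projection is ever active. Hence $\mathbf w(n)=\beta_1\cdots\beta_n[1,-1]^T\to[\delta,-\delta]^T$, while $\Omega(n)=[-\frac\delta2,\frac\delta2]$. So (8), (9), consensus and convergence to a point of $\mathcal O$ all fail. In particular, the series condition in Theorem 1.4 is sharp.

*Example 3 (zero weights must be excluded in part 2):* Let $N=m=1$, $q=2$, $\epsilon=1$, $\epsilon'=2$, $\mu(n)=1$ and $u_j=1$. For even $j$, take $S_j=[-1,1]$ with weight $0$. For odd $j$, take $S_j=[0,2]$ with weight $1$. Assumptions a)–f) hold, but the estimate started at $2$ never moves, so (7)–(9) fail.

## VI. Conclusion

Each stage of the combine-project-adapt protocol lowers the squared distance from a feasible consensus point by an explicit amount. Summing these amounts proves the convergence theorem of [1], once a gap condition is imposed on time-varying networks and the interior-point and weight assumptions are included in its second part. The examples show that none of these three additions can simply be omitted.

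## Appendix A
## Mathematical Preliminaries

We use two textbook facts about a nonempty closed convex set $K$. The function $d(\cdot,K)$ is 1-Lipschitz, and $(P_K(\mathbf x)-\mathbf x)^T(\mathbf p-P_K(\mathbf x))\ge0$ for $\mathbf p\in K$. The latter can be rewritten as

$$(P_K(\mathbf x)-\mathbf x)^T(\mathbf p-\mathbf x)\ge d^2(\mathbf x,K).\tag{11}$$

***Lemma 1:*** For $\mathbf x\in\mathbb R^{Nm}$ and $\mathbf y\in\mathcal O$,

$$\|\mathbf x-\mathbf y\|^2-\|\mathbf G(n)\mathbf x-\mathbf y\|^2\ge(1-\beta_n^2)\,\|\mathbf x-\boldsymbol\Pi\mathbf x\|^2.$$

*Proof:* Write $\mathbf G:=\mathbf G(n)$. For $\mathbf v\in\mathcal O$, properties 3) and 1) give $\|\mathbf G^T\mathbf v-\mathbf v\|^2=\|\mathbf G^T\mathbf v\|^2-\|\mathbf v\|^2\le0$. Thus $\mathbf G^T$ fixes $\mathcal O$ pointwise, and $\mathbf G$ maps $\mathcal O^\perp$ into itself.

With $\mathbf e:=\mathbf x-\boldsymbol\Pi\mathbf x\in\mathcal O^\perp$, we have $\mathbf G\mathbf x=\boldsymbol\Pi\mathbf x+\mathbf G\mathbf e$. By Pythagoras, the left side of the claim equals $\|\mathbf e\|^2-\|\mathbf G\mathbf e\|^2$. Finally, $\|\mathbf G\mathbf e\|=\|(\mathbf G-\boldsymbol\Pi)\mathbf e\|\le\beta_n\|\mathbf e\|$. ■

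***Lemma 2:*** Let finitely many closed convex sets $K_j$ contain $\mathbf p$, and let $\omega_j\ge0$ sum to one. Given $\mathbf x$, put

$$\mathbf g:=\sum_j\omega_j(P_{K_j}(\mathbf x)-\mathbf x),\qquad\rho:=\sum_j\omega_j\,d^2(\mathbf x,K_j).$$

Let $\mathcal M:=\rho/\|\mathbf g\|^2$, with $\mathcal M:=1$ if $\mathbf g=\mathbf 0$. Then $\mathcal M\ge1$. Moreover, for $\lambda\ge0$, the point $\mathbf x^+:=\mathbf x+\lambda\mathcal M\mathbf g$ satisfies $\|\mathbf x^+-\mathbf x\|^2=\lambda^2\mathcal M\rho$ and

$$\|\mathbf x-\mathbf p\|^2-\|\mathbf x^+-\mathbf p\|^2\ge\lambda(2-\lambda)\,\mathcal M\rho.$$

*Proof:* Convexity of $\|\cdot\|^2$ gives $\|\mathbf g\|^2\le\rho$, so $\mathcal M\ge1$. Averaging (11) gives $\mathbf g^T(\mathbf p-\mathbf x)\ge\rho$. In particular, $\mathbf g=\mathbf 0$ forces $\rho=0$, so $\mathcal M\|\mathbf g\|^2=\rho$ in all cases. This gives the formula for $\|\mathbf x^+-\mathbf x\|^2$, and

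$$\|\mathbf x-\mathbf p\|^2-\|\mathbf x^+-\mathbf p\|^2=2\lambda\mathcal M\,\mathbf g^T(\mathbf p-\mathbf x)-\lambda^2\mathcal M\rho\ge\lambda(2-\lambda)\mathcal M\rho.\qquad■$$

## Appendix B
## Proof of Theorem 1

*Proof of Theorem 1.1:* Fix $\mathbf p\in\Omega$ and $n\ge n_0$. Then $\mathbf p\in S_{k,j}$ for $j\in\mathcal J_{n+1}$, and $\mathbf p\in S'_{k,n+1}$ by (1). Put

$$\lambda_k(n):=\frac{\mu_k(n+1)}{\mathcal M_k(n+1)},\qquad R_k(n):=\mathcal M_k(n+1)\rho_k(n)\ge\rho_k(n).$$

Apply Lemma 1 to (2). At every node, apply Lemma 2 to (3), with one set and $\lambda=\mathcal M=1$, and then to (4). Adding the results gives

$$
\begin{aligned}
&\|\mathbf w(n)-\underline{\mathbf p}\|^2-\|\mathbf w(n+1)-\underline{\mathbf p}\|^2\\
&\quad\ge(1-\beta_{n+1}^2)\|\mathbf w(n)-\boldsymbol\Pi\mathbf w(n)\|^2+\|\mathbf z(n)-\boldsymbol\phi(n)\|^2+\sum_{k\in\mathcal N}\lambda_k(n)\big(2-\lambda_k(n)\big)R_k(n).
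\end{aligned}\tag{12}
$$

Under b), the three terms on the right are nonnegative, which proves (6). It follows that $\mathbf w(n)$ is bounded and that $\|\mathbf w(n)-\underline{\mathbf p}\|$ converges. Since the left side telescopes, *each of the three terms has sum over $n\ge n_0$ at most $\|\mathbf w(n_0)-\underline{\mathbf p}\|^2$.*

*Proof of Theorem 1.2:* Under c), $\lambda_l(n)(2-\lambda_l(n))\ge\varepsilon_1^2$, so the third term of (12) gives $R_l(n)\to0$ for every $l$. By g) and Lemma 2,

$$\max_{j\in\mathcal J_{n+1}}d^2(\mathbf z_l(n),S_{l,j})\le\frac{R_l(n)}{\omega_0}\to0,\qquad\|\mathbf w_l(n+1)-\mathbf z_l(n)\|^2\le4R_l(n)\to0.\tag{13}$$

This proves (7).

Under f), the first term of (12) shows that the differences between the nodes' estimates tend to zero. Now $\boldsymbol\phi_l(n)$ is a convex combination of these estimates, and $\mathbf z_l(n)-\boldsymbol\phi_l(n)\to\mathbf 0$ by the second term. Hence $\mathbf w_k(n)-\mathbf z_l(n)\to\mathbf 0$ for all $k,l$. By the second limit in (13), also $\mathbf w_k(n+1)-\mathbf z_l(n)\to\mathbf 0$. The first limit in (13) now gives (8), both for $\mathbf x_n:=\mathbf w_k(n)$ and for $\mathbf x_n:=\mathbf w_k(n+1)$.

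Under e), $\Omega$ contains a closed ball with center $\mathbf c$ and radius $r>0$. Fix $t\in(0,1)$. By (8), for all large $n$, each hyperslab $S$ defining $\Omega(n)$ satisfies $d(\mathbf x_n,S)\le tr$. Consequently,

$$(1-t)\mathbf x_n+t\mathbf c=(1-t)P_S(\mathbf x_n)+t\Big[\mathbf c+\tfrac{1-t}{t}\big(\mathbf x_n-P_S(\mathbf x_n)\big)\Big]\in S,$$

because the bracketed point lies in the ball, and hence in $S$. The left side does not depend on $S$, so it belongs to $\Omega(n)$. Thus $d(\mathbf x_n,\Omega(n))\le t\|\mathbf x_n-\mathbf c\|$ for all large $n$. As $\mathbf x_n$ is bounded and $t$ is arbitrary, (9) follows.

*Proof of Theorem 1.3:* Sum the first term of (12) and use $\beta_{n+1}\le\beta$. This gives (10). Consensus follows because all blocks of $\boldsymbol\Pi\mathbf w(n)$ are equal.

*Proof of Theorem 1.4:* The first term of (12) is summable, while $\sum_n(1-\beta_n^2)\ge\sum_n(1-\beta_n)=\infty$. Hence $\liminf_n\|\mathbf w(n)-\boldsymbol\Pi\mathbf w(n)\|=0$, and the bounded sequence $\mathbf w(n)$ has a cluster point $\underline{\mathbf a}\in\mathcal O$.

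Let $\mathbf y$ be any cluster point. For every $\mathbf p\in\Omega$, the sequence $\|\mathbf w(n)-\underline{\mathbf p}\|$ converges, so

$$\|\mathbf y-\underline{\mathbf p}\|^2-\|\underline{\mathbf a}-\underline{\mathbf p}\|^2=0.$$

The left side is an affine function of $\mathbf p$. By e) it vanishes on a ball, so it vanishes on all of $\mathbb R^m$. Taking $\mathbf p=\mathbf a$ gives $\mathbf y=\underline{\mathbf a}$. A bounded sequence with a single cluster point converges, so $\mathbf w(n)\to\underline{\mathbf a}$. ■
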